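# The Least Covered Region in a Sensor Network: Approximation Ratio Θ(log m / log log m) Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a network that saves energy by rotating its sensors can serve its worst-off region. There are $m$ regions and $k$ time-slots, and each sensor may be active in $\alpha$ slots. We want to maximize the minimum, over all regions, of the number of slots in which the region is monitored.

For $\alpha=1$, with $k$ part of the input, we prove that the best polynomial-time approximation ratio is $\Theta(\log m/\log\log m)$ unless P = NP. With $k=\Theta(\log m/\log\log m)$ slots it is NP-hard to monitor every region twice, even when some schedule monitors every region in every slot. We also determine the dependence on $k$ and $\alpha$ up to a constant factor, provided $\alpha\log(2k/\alpha)$ is at most a small fixed power of $\log m$.

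The lower bounds come from a theorem on hypergraph coloring. For $2\le q\le\exp((\log m)^{\gamma})$, with $\gamma>0$ a small constant, it is NP-hard to find an independent set of density $1/q$ in a hypergraph that has a rainbow coloring with $\Omega(\log m/\log q)$ colors. This number of colors is optimal up to a constant factor.

Finally, let $\alpha=1$ and let each sensor monitor at most $c$ regions at a time, for a large constant $c$. The best ratio in expected polynomial time is then $\Theta(\log c/\log\log c)$ unless NP = ZPP.

## 1 Introduction

A sensor network lasts longer when its sensors take turns, but some regions may then go unobserved for part of the time. In surveillance or fault detection, the quantity that matters is how often the most neglected region is observed.

Let $H=(S\cup R,E)$ be a bipartite graph that joins each sensor in $S$ to the regions in $R$ that it can monitor. We write $m=|R|$ and assume that every region has a neighbor. A schedule consists of sets $S_1,\dots,S_k\subseteq S$, with no sensor in more than $\alpha<k$ of them. It extends battery life by the factor $\kappa=k/\alpha$. Deshpande, Khuller, Malekian and Toossi [8] call this Set $(k,\alpha)$-Cover, or Set $k$-Cover when $\alpha=1$. They distinguish three objectives:

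- **avg-coverage**, which averages over slots and regions;
- **min-coverage(time)**, which looks at the worst slot;
- **min-coverage(region)**, which looks at the worst region.

This paper is about the third objective. The *value* of a schedule is the minimum number of slots in which a region has an active neighbor, and OPT is the largest possible value. Approximation ratios are at least 1, and $k$ is given in unary.

A theme of [8] is that algorithms should be able to improve on random schedules by examining $H$. We show that for min-coverage(region), in the parameter range stated below, the worst-case gain is at most a constant factor unless P = NP.

We use the hypergraph view of the problem, in which sensors are vertices and each region is the hyperedge formed by its neighbors. A coloring with $K$ colors is *rainbow* if every hyperedge contains all $K$ colors. A vertex set is *independent* if it contains no hyperedge. The *density* of a subset is the fraction of the ground set that it occupies.

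**Outline of Contributions:**

In Section 3 we prove our main theorem. It is NP-hard to distinguish hypergraphs with a rainbow coloring by $K=\Omega(\log m/\log q)$ colors from hypergraphs with no independent set of density $1/q$. This holds for $2\le q\le\exp((\log m)^{\Omega(1)})$. In particular $q$ can exceed $K$, which is the case that scheduling requires.

In Section 4 we show that a derandomized random schedule has ratio
$$O\!\left(\min\left\{\kappa,\ 1+\frac{\log m}{\alpha\log 2\kappa}\right\}\right).$$
Unless P = NP, this is optimal up to an absolute constant whenever $\alpha\log 2\kappa$ is at most a small fixed power of $\log m$. For $\alpha=1$ the worst choice of $k$ gives $\Theta(\log m/\log\log m)$.

In Section 5 we consider sensors of large constant capacity $c$, with $\alpha=1$. We give a randomized $O(\log c/\log\log c)$-approximation, and a matching lower bound assuming NP ≠ ZPP.

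## 2 Prior Work

Slijepcevic and Potkonjak [19] proposed partitioning the sensors into complete covers. Feige et al. [11] proved logarithmic upper and lower bounds for the closely related domatic number problem. Their lower bound does not transfer to our objective, where a slot that misses a few regions is still useful. Abrams, Goel and Plotkin [2] showed that a random partition approximates the coverage of the least covered region within a logarithmic factor. Deshpande et al. [8] gave a bicriteria rounding method that increases the number of activations.

The closest lower bounds concern rainbow coloring. Guruswami and Lee [12] proved the gap of our main theorem for all constant $K$ and $q$. This rules out a constant ratio for min-coverage(region). Austrin, Bhangale and Potukuchi [5] studied how small the hyperedges can be. Sandeep [18] observes that the NP-hard instances from this line of work have a number of hyperedges at least doubly exponential in $K$. He obtains $K=\Omega(\log m/\log\log m)$, but his unsatisfiable case excludes only proper 2-colorings, which gives a gap of about two for our objective. To our knowledge, no lower bound for min-coverage(region) close to the logarithmic upper bound was known.

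Several of our tools are borrowed. We use long codes [6], and we share the task of covering among several codes, as in [10, 12]. Coupling coordinates one at a time and summing relative entropies is Marton's method [14]. We use expander walks as in derandomized graph products [3], the hypergraph product of Abbott and Moser [1], two-point sampling [7], and sparsification in the manner of Trevisan [20]. The main new ingredient is Lemma 2. The upper bounds are standard probabilistic arguments, included to show that the lower bounds are tight.

## 3 Hardness of Rainbow Coloring

**Theorem 1.** *There are absolute constants $0<\gamma<1$ and $C\in\mathbb N$, and a deterministic polynomial-time algorithm, with the following property. The input is a 3CNF formula $\Phi$ of sufficiently large size $n$ and an integer $2\le q\le\exp((\ln n)^\gamma)$. The output is an integer $K\ge\ln n/\ln q$ and a hypergraph with $1\le m\le n^C$ nonempty hyperedges, each of size at most $CK$.*

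*(i) If $\Phi$ is satisfiable, the hypergraph has a rainbow coloring with $K$ colors.*

*(ii) Otherwise, every vertex set of density at least $1/q$ contains a hyperedge.*

The order of $K$ cannot be improved. If all hyperedges have at least $K$ vertices and $m<q^{K-1}$, a random $q$-coloring has no monochromatic hyperedge with positive probability. So for $K>1+\ln m/\ln q$, the size of the smallest hyperedge distinguishes the two cases.

The difficulty is to manage with $q^{O(K)}$ hyperedges. We want a random hyperedge to fall inside any given set of density $1/q$ with probability $q^{-O(K)}$, so it can have only $O(K)$ vertices. Independent samples need an extra logarithmic factor before they contain every color. Section 3.1 removes this factor. Section 3.2 builds a reduction with $h$ colors, where $h$ is a small power of $K$, so that long codes have polynomial size. Section 3.3 raises the number of colors to $K$.

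**Definitions:** We write $[h]=\{1,\dots,h\}$. Relative entropy is denoted by $\mathrm{KL}$ and uses natural logarithms. Put
$$\varphi(y,z)=y\ln(y/z)-y+z\ \ge 0,$$
so that $\mathrm{KL}(P\|P^0)=\sum_\xi\varphi(P(\xi),P^0(\xi))$. Pinsker's inequality says that the total variation distance $v$ between $P$ and $P^0$ satisfies $2v^2\le\mathrm{KL}(P\|P^0)$.

### 3.1 Covering with words from a dense set

Let $P$ be a distribution of independent bits, divided into two groups. Let $z_j$ be the probability that group $j$ is all zero, and suppose $z_1,z_2\le1/4$. Define $\psi_j(\xi)=1$ if group $j$ is all zero in $\xi$, and $\psi_j(\xi)=-z_j/(1-z_j)$ otherwise. The *correction* of $P$ is
$$\widehat P(\xi)=w(\xi)P(\xi),\qquad w=1-\psi_1\psi_2 .$$

**Lemma 1.** *The correction $\widehat P$ is a probability distribution with $\widehat P(0)=0$. Each group has the same distribution under $\widehat P$ as under $P$. For any two such distributions $P,P^0$ on the same groups,*
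$$\mathrm{KL}(\widehat P\|\widehat P^0)\le22\,\mathrm{KL}(P\|P^0).$$

*Proof.* We have $w(0)=0$, and $2/3\le w(\xi)\le4/3$ for $\xi\ne0$. Each $\psi_j$ has mean zero under $P$. Summing out either group therefore removes the term $\psi_1\psi_2$, which proves the first two claims.

Let $\Delta=\mathrm{KL}(P\|P^0)$, which we may assume finite, and let $v$ be the total variation distance. Then $|z_j-z_j^0|\le v$, so $|\psi_j-\psi_j^0|\le2v$ and $|w-w^0|\le4v$. For $\xi\ne0$ it follows that
$$|\ln(w/w^0)|\le6v,\qquad \varphi(w,w^0)\le (w-w^0)^2/w^0\le24v^2 .$$
Now sum the identity
$$\varphi(wP,w^0P^0)=w\,\varphi(P,P^0)+w\,(P-P^0)\ln(w/w^0)+P^0\varphi(w,w^0)$$
over $\xi\neq0$. The result is at most $\frac43\Delta+16v^2+24v^2$, which is at most $22\Delta$ by Pinsker's inequality. □

Let $X=[10h]^L$. We call its elements *words* and its coordinates *labels*. A tuple of words *covers* a set $F\subseteq[L]$ if, for all $i\in F$ and $b\in[h]$, some word $x$ of the tuple has $x_i=b$.

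**Lemma 2.** *Let $h\ge3$ and $L\le2^h$. There are explicit distributions $\rho_F$ on $X^{160h}$, one for each $F\subseteq[L]$, with the following property. Every $A\subseteq X$ of density $\mu>0$ has a list $I(A)\subseteq[L]$ of size at most $400h\ln(1/\mu)$ such that, whenever $F\cap I(A)=\emptyset$,*
$$\Pr_{\rho_F}[\text{all words lie in }A\text{ and the tuple covers }F]\ \ge\ \tfrac14\,\mu^{7040h}.$$

It is essential that $\rho_F$ does not depend on $A$, and that $I(A)$ does not depend on $F$.

*Proof.* **The process.** We reveal a word in *steps* $(i,b)\in[L]\times[h]$, taken in lexicographic order. Step $(i,b)$ reveals the bit $\mathbf 1[x_i=b]$. Given a distribution $\nu$ on $X$, the *rate* of a word at a step is the $\nu$-probability that this bit is 1, conditioned on the earlier bits of that word. The word is *ready* if its rate is at least $1/(20h)$.

The process $\mathcal P(\nu,F)$ generates two groups of $80h$ words, one step at a time. A step is *safe* if at least half of the words in each group are ready. Let $P$ be the product distribution given by the current rates. At a safe step $z_1,z_2\le e^{-2}<1/4$, so $\widehat P$ is defined. The process draws the bits of step $(i,b)$ from $\widehat P$ if $i\in F$ and the step is safe, and from $P$ otherwise. After the last step it completes each word independently, according to $\nu$ conditioned on the bits of that word.

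By Lemma 1 and induction on the steps, the words within either group are independent, each with distribution $\nu$. Moreover, if all steps with $i\in F$ are safe, then the tuple covers $F$.

Let $\nu^0$ be uniform on $X$, and let $\rho_F$ be the output distribution of $\mathcal P(\nu^0,F)$. The rate $p^0$ under $\nu^0$ is zero if $x_i<b$, and equals $1/(10h-b+1)\ge1/(10h)$ otherwise. Thus each probability of $\rho_F$ is a rational number computable in time polynomial in $L$ and $h$.

**The list.** Let $\nu$ be uniform on $A$, so that $\mathrm{KL}(\nu\|\nu^0)=\ln(1/\mu)$. Write $p$ for the rate under $\nu$. A word is *weak* at a step if $p^0>0$ and $p<1/(20h)$. We put $i$ in $I(A)$ if either

(a) $\Pr_\nu[x_i\le h]>1/5$, or

(b) $\Pr_\nu[x\text{ is weak at }(i,b)]>1/5$ for some $b$.

The relative entropies of the $L$ marginals of $\nu$ sum to at most $\ln(1/\mu)$. By Pinsker's inequality, a label of type (a) contributes at least $1/50$. So there are at most $50\ln(1/\mu)$ such labels.

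A weak word has $p<p^0/2$. The relative entropy between its two distributions for the next bit is therefore at least $\varphi(p^0/2,p^0)\ge1/(70h)$. By the chain rule there are at most $350h\ln(1/\mu)$ labels of type (b). This gives the bound on $|I(A)|$.

Now suppose $F\cap I(A)=\emptyset$, and run $\mathcal P(\nu,F)$. A word that is not ready at $(i,b)$ either has $x_i<b$ or is weak. For $i\in F$ this has probability at most $2/5$, independently within a group. By Hoeffding's inequality, the probability that some step with $i\in F$ is unsafe is at most $2Lh\,e^{-1.6h}\le1/2$.

**Change of measure.** Let $\mathcal Q$ follow $\mathcal P(\nu,F)$ until it reaches an unsafe step with $i\in F$. From that step on, including the final completion, it follows the rules of $\mathcal P(\nu^0,F)$. If $\mathcal E$ is the event in the lemma, then $\mathcal Q(\mathcal E)\ge1/2$.

We compare $\mathcal Q$ with $\rho_F$ by the chain rule. Steps after the switch contribute nothing. Before the switch, both processes use product distributions when $i\notin F$. When $i\in F$ both use corrections, because a word that is ready under $\nu$ is also ready under $\nu^0$. By Lemma 1, each step contributes at most 22 times the sum, over the words, of the relative entropies of their next bits. If there is no switch, the completion contributes the corresponding sum for the completions.

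These terms are nonnegative, so we may bound their expected total by the expected total over a complete run of $\mathcal P(\nu,F)$. In such a run each word has distribution $\nu$, so its terms have expected sum $\ln(1/\mu)$. Hence
$$\mathrm{KL}(\mathcal Q\|\rho_F)\le22\cdot160h\ln(1/\mu).$$
Data processing gives $\mathrm{KL}(\mathcal Q\|\rho_F)\ge\mathcal Q(\mathcal E)\ln(1/\rho_F(\mathcal E))-\ln2$, and the lemma follows. □

### 3.2 A test with h colors

We start from the constant-query PCP whose error is polynomially small in the alphabet size [17, 4, 9]. We need only the following range of errors.

**Low-error PCP theorem.** *There are absolute positive integers $D$ and $a_0$ such that the following holds. Given a 3CNF formula $\Phi$ of size $n$ and an integer $2\le\sigma\le\ln n$, one can construct in polynomial time a collection $U$ of constraints, each on $D$ variables over an alphabet $\Sigma$ with $|\Sigma|\le\sigma^{a_0}$. If $\Phi$ is satisfiable, some assignment satisfies every constraint. Otherwise no assignment satisfies more than a $1/\sigma$ fraction.*

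Parallel repetition [16] alone gives this statement with running time $n^{O(\log\log n)}$. That would suffice for our lower bounds under the assumption $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.

**Parameters.** Put $a_1=a_0D(2D+1)$ and $\ell=a_1+2$. Throughout this subsection, $h$ is larger than an absolute constant, $\ln q\le\sqrt h$, and $\sigma=h^{2D+1}\le\ln n$. Set
$$\mu=\frac1{2\ell q},\qquad T=\lceil\log_2(1/\mu)\rceil+3,\qquad \mu'=\frac{\mu}{4T},\qquad t=400h\ln(1/\mu').$$
Then $t=O(h\ln q)$ and $t\le h^2$. All implicit constants are absolute.

The labels are the tuples $i=(i_1,\dots,i_D)\in\Sigma^D$, so $L\le h^{a_1}\le2^h$. A label *satisfies* $u\in U$ if it lists the values of a satisfying assignment to the variables of $u$.

A *random star* $(u_0,\dots,u_D)$ is drawn as follows. Choose $u_0\in U$ uniformly. Independently for each $j\in[D]$, choose $u_j$ uniformly among the constraints that have the same $j$-th variable as $u_0$.

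**Lemma 3.** *Let $\Phi$ be unsatisfiable, and let $U'\subseteq U$ have density at least $1/4$. Suppose each $u\in U'$ has a distribution on lists of at most $t$ labels, and give the other constraints the empty list. Draw a random star, and then independent lists $I_0,\dots,I_D$ for its members. For $j\in[D]$ put $J_j=\{i_j:i\in I_j\}$. With probability at least $\eta=\frac1{16}(8D)^{-D}$, the star lies in $U'$ and no label in $J_1\times\dots\times J_D$ satisfies $u_0$.*

*Proof.* Call a pair $(j,y)$ *thin* if less than a $1/(8D)$ fraction of the constraints with $j$-th variable $y$ lie in $U'$. At most $|U|/8$ members of $U'$ have a thin pair. So the star lies in $U'$ with probability at least $\frac18(8D)^{-D}=2\eta$.

Let $\beta$ be the probability that some label in $J_1\times\dots\times J_D$ satisfies $u_0$. We build a random assignment. Independently for each pair $(j,y)$ that occurs, draw a constraint with $j$-th variable $y$, draw its list, and record the $j$-th entries of the labels in that list. Give $y$ a uniformly random one of the at most $Dt$ values recorded for it, or an arbitrary value if there are none.

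For any fixed $u_0$, the sets recorded for its $D$ pairs are distributed as $(J_1,\dots,J_D)$. So the expected fraction of satisfied constraints is at least $\beta(Dt)^{-D}$. It follows that $\beta\le(Dh^2)^D/\sigma=D^D/h\le\eta$. □

Lemma 3 needs a constant fraction of the constraints, while our vertex sets have density only $\mu$. We therefore let each vertex carry $T$ constraints.

**Vertices.** Fix a regular multigraph on $U$ of constant degree whose nontrivial normalized eigenvalues are at most $1/4$ in absolute value. Such a graph can be built in polynomial time [13]. An element of $V$ consists of a walk $(u^1,\dots,u^T)$ in this graph and words $x^1,\dots,x^T\in X$. Walks that use different parallel edges are distinct.

A *context* for $(\tau,u)$ is a walk with $u^\tau=u$, together with all the words except $x^\tau$. Inserting a word into a context gives a vertex.

**The test.**

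1. Choose a uniform $\tau\in[T]$ and a random star $(u_0,\dots,u_D)$. Independently for each $j=0,\dots,D$, choose a uniform context for $(\tau,u_j)$.
2. Choose independent uniform subsets $\Gamma_1,\dots,\Gamma_D\subseteq\Sigma$. Put
$$F_0=\{i: i\text{ satisfies }u_0,\ \ i_j\notin\Gamma_j\text{ for all }j\in[D]\},\qquad F_j=\{i:i_j\in\Gamma_j\}\quad(j\in[D]).$$
3. Independently for each $j=0,\dots,D$, draw a tuple from $\rho_{F_j}$. If some tuple does not cover its $F_j$, output nothing.
4. Otherwise insert each word of the $j$-th tuple into the $j$-th context, for every $j$, and output the resulting set of vertices.

A possible output is called a *base edge*. It has at most $d=160(D+1)h$ vertices.

**Lemma 4.** *If $\Phi$ is satisfiable, then $V$ has an $h$-coloring under which every base edge contains all colors. If $\Phi$ is unsatisfiable, then for every $A\subseteq V$ of density at least $\mu$, the test outputs a subset of $A$ with probability at least $\theta=q^{-a_2h}$. Here $a_2$ is a large absolute integer.*

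*Proof.* Suppose an assignment satisfies all constraints, and let $i(u)$ be the label it gives to $u$. Color a vertex by
$$\sum_{\tau=1}^T x^\tau_{\,i(u^\tau)} \pmod h .$$
Consider a base edge. If $i(u_0)_j\in\Gamma_j$ for some $j\in[D]$, then $i(u_j)\in F_j$, since the two labels have the same $j$-th entry. Otherwise $i(u_0)\in F_0$. So for some $j\ge 0$, the $j$-th tuple takes every value in $[h]$ at the label $i(u_j)$. Its context fixes the other terms of the sum, and hence all colors occur.

Now let $\Phi$ be unsatisfiable. Let $U_\tau$ be the set of $u$ such that a uniform vertex with $u^\tau=u$ lies in $A$ with probability at least $\mu/(2T)$. The vertices of $A$ with $u^\tau\notin U_\tau$ for some $\tau$ have density at most $\mu/2$. A random walk therefore lies in $U_1\times\dots\times U_T$ with probability at least $\mu/2$.

If every $U_\tau$ had density below $1/4$, the transition matrix restricted to $U_\tau\times U_{\tau+1}$ would have operator norm at most $1/4+1/4$. That probability would then be at most $2^{-(T-1)}<\mu/2$. So some $U'=U_\tau$ has density at least $1/4$. The test picks this $\tau$ with probability $1/T$.

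The *slice* of a context is the set of words whose insertion gives a vertex of $A$. Call the context *rich* if its slice has density at least $\mu'$. For $u\in U'$, at least a $\mu'$ fraction of the contexts for $(\tau,u)$ are rich. Define a random list for $u$ by taking a uniform rich context and applying Lemma 2 to its slice.

By Lemma 3, with probability at least $\eta\,\mu'^{\,D+1}$ all the chosen contexts are rich, and their lists $I_0,\dots,I_D$ are such that no label in $J_1\times\dots\times J_D$ satisfies $u_0$. Fix such an outcome of step 1.

For each $i\in I_0$ that satisfies $u_0$, choose a $j$ with $i_j\notin J_j$, and require $i_j\in\Gamma_j$. Also require $\Gamma_j\cap J_j=\emptyset$ for all $j\in[D]$. These requirements are compatible and fix at most $(D+1)t$ of the random bits of step 2. They imply $F_j\cap I_j=\emptyset$ for $j=0,\dots,D$, so Lemma 2 applies to every tuple. The test thus outputs a subset of $A$ with probability at least
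$$\frac1T\cdot\eta\,\mu'^{\,D+1}\cdot2^{-(D+1)t}\cdot\left(\tfrac14\,\mu'^{\,7040h}\right)^{D+1}=q^{-O(h)}.\qquad\square$$

### 3.3 From h colors to K colors

Put $K=h^\ell$ and $S=V^\ell$. A *tree* is built from the empty sequence as follows. Each node, which is a sequence of fewer than $\ell$ elements of $V$, chooses a base edge. Its children are its extensions by one vertex of that edge. The sequences of length $\ell$ so obtained are the *leaves*. A tree has at most $d^\ell=O(K)$ leaves and at most $\ell d^{\ell-1}=O(K/h)$ internal nodes.

Given $A\subseteq S$, call a sequence of length $\ell$ *good* if it lies in $A$. Call a shorter sequence good if at least a $\mu$ fraction of its one-vertex extensions are good.

**Lemma 5.** *If $\Phi$ is satisfiable, then $S$ has a $K$-coloring under which the leaves of every tree contain all colors. In any case, if $A$ has density at least $1/q$, then the empty sequence is good.*

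*Proof.* Color each sequence by the $\ell$-tuple of its colors from Lemma 4. Any prescribed tuple can be reached from the root, one color at a time.

Let $f_r$ be the fraction of sequences of length $r$ that are good. By definition $f_{r+1}\le f_r+\mu$. Hence $f_0\ge1/q-\ell\mu>0$. □

Taking every tree would give too many hyperedges. Instead, all nodes at one depth will choose from a common short dictionary.

*Proof of Theorem 1.* Put $\gamma=1/(2\ell+1)$ and $h=\lceil(\ln n/\ln q)^{1/\ell}\rceil$. Then $h\ge(\ln n)^{2\gamma}\ge(\ln q)^2$. For large $n$ we have
$$\ln n\le K\ln q\le2\ln n,\qquad \sigma\le K/h^2\le\ln n .$$
So the assumptions of Section 3.2 hold.

Since $\ln|X|\le h^{a_1+1}=K/h$ and $T=O(\ln q)$, both $|X|^{h}$ and $|V|$ are $n^{O(1)}$. The number $Z$ of outcomes of the random choices of the test is therefore $n^{O(1)}$, and their probabilities can be computed in polynomial time.

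Let $B=4d^\ell/\theta=q^{O(h)}$. Choose a prime $N=n^{O(1)}$ larger than both $B$ and $2Z/\theta$. Make a table indexed by $\mathbb Z_N$, in which a base edge of probability $p$ appears $\lfloor Np\rfloor$ times and the remaining entries are blank. A family of base edges of total probability at least $\theta$ occupies at least a $\theta-Z/N\ge\theta/2$ fraction of the table. In particular the table is not entirely blank: by Lemma 2 with $A=X$, the test produces an output with probability at least $4^{-(D+1)}\ge\theta$.

A *dictionary* is specified by a pair $(y,z)\in\mathbb Z_N^2$, and consists of the entries at positions $y+z,\ y+2z,\ \dots,\ y+Bz$. Choose one dictionary for each of the $\ell$ depths, and let every internal node choose a nonblank entry from the dictionary of its depth. The hyperedges are the leaf sets of all trees obtained in this way. Their number is at most
$$N^{2\ell}B^{\ell d^{\ell-1}}=n^{O(1)}\,q^{O(K)}=n^{O(1)},$$
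and they can be listed in polynomial time. Part (i) follows from Lemma 5.

For (ii), let $A$ have density at least $1/q$. We grow a tree of good nodes one depth at a time, starting from the root, which is good by Lemma 5. By Lemma 4, each good node has at least a $\theta/2$ fraction of table entries that make all its children good.

The $B$ positions of a uniformly random dictionary are uniform and pairwise independent. By Chebyshev's inequality, they miss all the suitable entries of a given node with probability at most $2/(B\theta)=1/(2d^\ell)$. There are at most $d^{\ell-1}$ nodes at the current depth, so some dictionary serves all of them. After $\ell$ rounds we have a hyperedge contained in $A$. □

## 4 Set (k, α)-cover Problem

**Theorem 2.** *Consider min-coverage(region) without capacities, and let $\kappa=k/\alpha>1$.*

*(i) A deterministic polynomial-time algorithm achieves the ratio*
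$$\min\left\{\kappa,\ 3+\frac{2\ln m}{\alpha\ln2\kappa}\right\}.$$

*(ii) There is an absolute constant $\epsilon_0>0$ with the following property. Let $k$ and $\alpha$ be polynomial-time computable functions of $m$ such that $\alpha\ln2\kappa\le(\ln m)^{\gamma/2}$ for large $m$. Then it is NP-hard to distinguish*
$$\mathrm{OPT}\ge\min\left\{k,\ \frac{\epsilon_0\ln m}{\ln2\kappa}\right\}\qquad\text{from}\qquad \mathrm{OPT}\le\alpha .$$

In the range of (ii), the gap is within an absolute constant factor of the ratio in (i).

*Proof.* (i) We activate every sensor in exactly $\alpha$ slots. Any such schedule has value at least $\alpha$, which gives the ratio $\kappa$.

Let $\Lambda$ be the second expression in the minimum, and let $\delta$ be the smallest degree of a region. Put $W=\min\{k,\alpha\delta\}\ge\mathrm{OPT}$ and $j=\lfloor W/\Lambda\rfloor$. It suffices to find a schedule of value greater than $j$, so we may assume $\alpha\le j$. Note that $j\le k/3$, and hence $\kappa\ge3$.

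Give each sensor an independent uniform set of $\alpha$ slots. A region is covered in at most $j$ slots with probability at most
$$\left(\frac{ek}{j}\right)^{j}\left(\frac jk\right)^{\alpha\delta}\le e^{-(\Lambda-2)\,j\ln(k/j)}\le e^{-(\Lambda-2)\,\alpha\ln\kappa}<\frac1m .$$
The first inequality uses $\alpha\delta\ge\Lambda j$ and $\ln(k/j)\ge1$. The second uses that $x\ln(k/x)$ increases for $x\le k/e$. The third uses $2\ln\kappa\ge\ln2\kappa$.

So the expected number of such regions is below one. We apply the method of conditional expectations, fixing one slot of one sensor at a time. The conditional probability for a region is computed by a dynamic program over the number of distinct slots it has seen.

(ii) Given $\Phi$ of size $n$, put $m=n^C$. This determines $k$ and $\alpha$. Take $q=\lceil(e\kappa)^\alpha\rceil\ge\binom k\alpha$. Then $\ln q\le3\alpha\ln2\kappa\le(\ln n)^\gamma$ for large $n$. Apply Theorem 1, and repeat a hyperedge until there are exactly $m$ regions.

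If $\Phi$ is satisfiable, each of the $K$ color classes covers all regions. Running each class for up to $\alpha$ slots gives the value $\min\{k,\alpha K\}$, and $\alpha K\ge\ln m/(3C\ln2\kappa)$.

If $\Phi$ is unsatisfiable, take any schedule and add activations until each sensor has exactly $\alpha$. At least a $1/q$ fraction of the sensors have the same set of slots. These sensors contain a hyperedge, and the corresponding region is covered in only $\alpha$ slots. □

**Corollary 1.** *For $\alpha=1$, with $k$ part of the input, the best polynomial-time ratio for min-coverage(region) is $\Theta(\log m/\log\log m)$ unless P = NP. For a suitable $k=\Theta(\log m/\log\log m)$, it is NP-hard to distinguish $\mathrm{OPT}=k$ from $\mathrm{OPT}=1$.*

*Proof.* For the upper bound, use the first term of Theorem 2(i) when $k\le\sqrt{\ln m}$, and the second term otherwise. For the lower bound, take $k=\lfloor\epsilon_0\ln m/\ln\ln m\rfloor$ in Theorem 2(ii). □

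## 5 Sensors with Capacity Constraints

In the capacitated model of [8], an active sensor $s$ monitors at most $c(s)$ of its adjacent regions, and the schedule chooses which ones. We take $\alpha=1$ and $c(s)\le c$ for all $s$, with $k$ part of the input.

**Theorem 3.** *For every sufficiently large constant $c$, min-coverage(region) has a $(2\ln c/\ln\ln c)$-approximation in expected polynomial time. Unless NP = ZPP, it has no $(\epsilon_1\ln c/\ln\ln c)$-approximation in expected polynomial time, where $\epsilon_1>0$ is an absolute constant.*

We prove the two parts in turn.

### 5.1 Hardness

Use the construction of Section 3 with a large constant $h$, and put $k=K=h^\ell$ and $q=2K$. Draw a random tree by running the test independently at each internal node, and abandon it if some test gives no output. Suppose $\Phi$ is unsatisfiable. By Lemmas 4 and 5, for any set of density at least $1/q$, we obtain a tree with all its leaves in that set with probability at least
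$$\theta_1=\theta^{\ell d^{\ell-1}}=K^{-O(K)}.$$

Make $2|S|/\theta_1$ independent draws, and let the resulting leaf sets be the regions. With probability at least $1-2^{|S|}e^{-2|S|}>1/2$, every set of at least $|S|/(2K)$ sensors contains a region.

Delete each sensor of degree greater than $4d^\ell/\theta_1$, together with all regions that contain it. At least half of the sensors remain. Any schedule puts at least $|S|/(2K)$ of them in a single slot, once idle sensors are assigned arbitrarily. These sensors contain a region, and that region was not deleted. So $\mathrm{OPT}\le1$.

If $\Phi$ is satisfiable, Lemma 5 gives $\mathrm{OPT}=K$ for every outcome of the draws, provided the capacities do not bind. (If no region remains, we declare $\Phi$ satisfiable.) All degrees are $K^{O(K)}$. We give every sensor capacity $c$ and take the largest $h$ for which this degree bound is at most $c$. Then $K=\Omega(\ln c/\ln\ln c)$. A ratio below $K$ would put 3SAT in coRP, which implies NP = ZPP. □

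### 5.2 Algorithm

We begin with a flow computation, as in [8]. Find the largest $\delta\le k$ for which $H$ has a subgraph in which every region has degree $\delta$ and every sensor $s$ has degree at most $c(s)$. An optimal schedule yields such a subgraph with region degree OPT, so $\mathrm{OPT}\le\delta$. Each sensor will monitor its neighbors in this subgraph.

Let $\Lambda=2\ln c/\ln\ln c$. If $\delta\le\Lambda$, any assignment of the sensors to slots is good enough. Otherwise assign each sensor uniformly to one of the first $\delta$ slots. A region sees at most $\delta/\Lambda$ slots with probability $p\le2^\delta\Lambda^{-\delta}$. This event shares variables with fewer than $\delta c$ other such events. For large $c$,
$$e\,p\,\delta c\ \le\ e\,c\,(4/\Lambda)^{\Lambda}\ \le\ 1 .$$
This is the condition of the symmetric local lemma, under which the algorithm of Moser and Tardos [15] avoids all the events in expected polynomial time. The resulting schedule has value greater than $\delta/\Lambda$. □

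## 6 Conclusions

Unless P = NP, the approximation ratio for the least covered region in Set $k$-Cover is $\Theta(\log m/\log\log m)$. Linear programming, semidefinite programming and other uses of the structure of the network can therefore improve the worst-case guarantee of random scheduling by at most a constant factor. This remains true when a schedule with perfect coverage exists and every region is adjacent to only $O(k)$ sensors.

We have not determined the leading constant, and our reduction loses a large one. The range in which $\alpha\log 2\kappa$ exceeds a small power of $\log m$ also remains open.
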